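# AN EXPLICIT HESSIAN FOR THE VALUE FUNCTION OF A STATE–CONSTRAINED ELLIPTIC CONTROL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the quadratic tracking problem for $-\Delta y+y=v+g$ under the sole constraint $|y|\le\alpha$, in any dimension $n\ge2$, with $g\in W^{2,p}$ and a target in $L^p$, $n\le p<\infty$. We show that the variations of the optimal state and of the adjoint state solve an explicit linear problem, in which the constraint contributes the curvature term $\int|\nabla\psi|^2|\Delta y|^{-1}d\mu$. This holds at almost every time along every Lipschitz path of data, with no assumption on the contact set, on the multiplier $\mu$ or on the sign of the data. An exact second order Taylor formula for the value function follows, as does generic strict differentiability of the solution. Under a capacitary nondegeneracy condition, implied by a sign condition, the same linear problem provides a Newton derivative.

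**Key words.** Optimal control, state constraints, value function, fourth order obstacle problem, capacity, Newton differentiability.

**AMS subject classifications.** 49K40, 49J52, 35J86.

**1. Introduction.** D. Azé [3] showed that the adjoint state of a convex control problem is the dual variable attached to a perturbation of the state equation. For the problem of F. Abergel and R. Temam [1], which is Example 2.2 of [3], it is therefore the gradient in $g$ of
$$\varphi(g,z)=\min\Big\{\tfrac12\|y-z\|^2+\tfrac12\|v\|^2:\ -\Delta y+y=v+g,\ \ y|_{\partial\Omega}=0,\ \ |y|\le\alpha\Big\}.\tag{1}$$
This gradient is Lipschitz. Our purpose is to compute its derivative.

For obstacle problems in $H^1_0$ the corresponding question is well understood. Directional derivatives were found by F. Mignot [23] and A. Haraux [15]. Newton differentiability, on which semismooth Newton methods rest [17], was proved by C. Christof and G. Wachsmuth [12]. These works use the lattice structure of $H^1_0$ or the maximum principle. Problem (1) is an obstacle problem in $H^2$, where both are lost. M. Rao and J. Sokołowski [24] treated $H^2_0$ in situations where the constraint is polyhedric. In general one expects a curvature term, as in semi–infinite programming ([18], [6]). An abstract theory of such terms is given in [10], [11], and [10] leaves pointwise state constraints for further investigation.

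In subsection 2.1 we attach an explicit linear operator $J(d)$ to each datum $d=(g,z)\in W^{2,p}\times L^p$, $n\le p<\infty$. Theorem 2.1 states that $\dot y=J(d)\dot d$ almost everywhere along *every* Lipschitz path of such data. This is a chain rule of the kind studied in [5], although we make no closed graph claim. Theorem 2.2 states that $J$ is a Newton derivative at each datum satisfying a nondegeneracy condition. Neither result requires strict complementarity or a regular contact set.

The proofs occupy subsections 2.2 to 2.4. They rest on three facts. The multipliers converge strongly in $H^{-1}$ when the data converge. Multiplication by suitable harmonic functions can replace the missing lattice operations, which gives a density theorem akin to the spectral synthesis of L. I. Hedberg [16]. Finally, the contact points that could spoil the formula are so flat that they form a polar set at almost every time. Discarding parameters in this way is an idea from the generic regularity theory of free boundaries [13]; here no monotonicity in the parameter is available. Section 3 deals with a semilinear equation for $n\le3$.

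Throughout, $\Omega\subset\mathbf R^n$, $n\ge2$, is a bounded connected open set with smooth boundary. We write $H=L^2(\Omega)$, $\|\cdot\|$ for $L^2$ norms and $\operatorname{av}_S$ for the mean over $S$. Sobolev functions are identified with their precise representatives. The words *polar* and *q.e.* refer to the $H^1$ capacity, and the stronger *2–q.e.* to the $H^2$ capacity.

We use freely the basic facts on quasicontinuity ([2], [19]). In particular, nonnegative measures in $H^{-1}$ do not charge polar sets, and the Newtonian potential of a finite measure is finite q.e. Sets of finite $\mathcal H^{n-2}$ measure are polar, and polar sets are $\mathcal H^{n-1}$–null. If $\psi\in H^2$, then for q.e. $x$
$$\operatorname{av}_{B_r(x)}\big|\psi-\psi(x)-\nabla\psi(x)\cdot(\,\cdot-x)\big|=o(r).\tag{2}$$
We also need the following known results.

**Theorem 1.1.** (a) ([22], [4]) *If $\psi\in H^2(\Omega)$, then outside an open set of arbitrarily small $H^1$ capacity, $\psi$ and $\nabla\psi$ agree with a $C^1$ function and its gradient.*

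(b) ([21]) *If $0\le b\in H^2(\mathbf R^n)$, then $\int_{\{b>0\}}|\nabla b|^4b^{-2}\le C\|D^2b\|^2$.*

(c) ([7]) *For $F\in H$ the inclusion $-\Delta y+\partial i_{[-\alpha,\alpha]}(y)\ni F$, where $i$ is the indicator function, has a unique solution $y\in H^2\cap H^1_0$. The map $F\mapsto F+\Delta y$ is nonexpansive for the $L^1$ norm.*

(d) ([19]) *If the Newtonian or logarithmic potential of a compactly supported positive measure is at most $M$ on the support, it is at most $M$ everywhere.*

**2. The linear–quadratic case.**

**2.1. Main results.** Let $\alpha>0$, $n\le p<\infty$, $A=-\Delta+1$ and
$$Y=H^2(\Omega)\cap H^1_0(\Omega),\qquad K=\{y\in Y:|y|\le\alpha\},\qquad Z=W^{2,p}(\Omega)\times L^p(\Omega).$$
Set $L\psi=(A\psi,\psi)\in H\times H$, $a(\phi,\psi)=\langle L\phi,L\psi\rangle$ and $\ell_d(\psi)=\langle d,L\psi\rangle$. We give $Y$ the scalar product $a$.

Since $\varphi(d)=\frac12\operatorname{dist}(d,LK)^2$, the optimal state $y(d)$ is unique and
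$$\nabla\varphi(d)=d-Ly(d),\qquad \|y(d)-y(d')\|_Y\le\|\ell_{d-d'}\|_{Y^*}.$$
The first component of $\nabla\varphi(d)$ is the adjoint state $q=g-Ay=-v$. Results on $y(d)$ in $Y$ are thus also results on the control and the adjoint state in $H$.

Let $d\in Z$ and $y=y(d)$. The assertions of this paragraph are proved in subsection 2.2. The state is $C^1$, so the contact set $\Lambda=\{|y|=\alpha\}$ is compact. Choose an open set $O$ with $\Lambda\subset O\Subset\{y\neq0\}$ and $\sigma\in C_c^\infty(\Omega)$ equal to $-\operatorname{sgn}y$ on $O$. Write $\hat\psi=\sigma\psi$ and $u=\alpha+\hat y$, so that $u=\alpha-|y|\geq0$ on $O$. There is a nonnegative measure $\mu\in H^{-1}(\Omega)$, carried by $\Lambda$, such that
$$a(y,\psi)-\ell_d(\psi)=\int\hat\psi\,d\mu\quad\text{for all }\psi\in Y.\tag{3}$$
Every point of $O$ is a Lebesgue point of $w=\Delta u$, and $w=|\Delta y|$ on $\Lambda$.

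We set $\Lambda_0=\Lambda\cap\{w=0\}$ and
$$Q_d(\psi)=\int\frac{|\nabla\psi|^2}{w}\,d\mu,$$
with $0/0=0$ and $c/0=+\infty$ for $c>0$. The associated bilinear form is also denoted by $Q_d$, and $a_d=a+Q_d$. We call $\psi\in Y$ *admissible* if
$$\psi=0\ \ \mu\text{–a.e.},\qquad Q_d(\psi)<\infty,\qquad \nabla\psi=0\ \text{ q.e. on }\Lambda_0.$$
Let $X_d$ be the space of admissible functions that vanish 2–q.e. on $\Lambda$. By Fatou's lemma it is a Hilbert space for $a_d$. For $h\in H\times H$ we define $J(d)h\in X_d$ by
$$a_d(J(d)h,\psi)=\ell_h(\psi)\quad\text{for all }\psi\in X_d.\tag{4}$$
The operator $J(d)$ is linear, and $\|J(d)h\|_Y\le\|\ell_h\|_{Y^*}$.

**Theorem 2.1.** (i) *Let $(d_s)_{0\le s\le1}$ be bounded in $Z$ and Lipschitz with values in $H\times H$. Then, in $Y$,*
$$\frac{d}{ds}\,y(d_s)=J(d_s)\dot d_s\quad\text{for a.e. }s.\tag{5}$$

(ii) *For all $d,h\in Z$,*
$$\varphi(d+h)=\varphi(d)+\langle\nabla\varphi(d),h\rangle+\int_0^1(1-s)\min_{\psi\in X_{d+sh}}\Big(\|L\psi-h\|^2+Q_{d+sh}(\psi)\Big)ds.$$

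(iii) *At every $d$ in a dense $G_\delta$ subset of $Z$, the map $J:Z\to\mathcal L(Z,Y)$ is continuous and $y(\cdot):Z\to Y$ is strictly Fréchet differentiable with derivative $J(d)$.*

For a statement at a prescribed datum we use the condition
$$\psi\in Y,\ \ Q_d(\psi)<\infty\quad\Longrightarrow\quad\nabla\psi=0\ \text{ q.e. on }\Lambda_0.\tag{N}$$

**Theorem 2.2.** *If $d=(g,z)\in Z$ satisfies* (N), *then*
$$\|y(d+h)-y(d)-J(d+h)h\|_Y=o(\|h\|_Z).$$
*Condition* (N) *holds in each of the following cases.*

(a) *In a neighborhood of $\Lambda$, the function $Ag+z$ is bounded and $\operatorname{sgn}(y)(Ag+z)\ge2\alpha+c$ a.e., for some $c>0$.*

(b) *The points $x\in\Lambda$ at which both $\sup_{B_r(x)}|D^2y|=O(r)$ and $\mu(B_r(x))=o(r^{n-1})$ form a polar set.*

No such condition is imposed on $d+h$. We do not claim that (N) is necessary.

**Example 2.1.** Let $\Sigma\subset\Omega$ be a sphere and $\rho$ the signed distance to it. Let $0\le\zeta\le1$ be a smooth cutoff, equal to $1$ near $\Sigma$ and supported in a thin shell.

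The state $y=\zeta(-\alpha+\rho^2+|\rho|^3)$ satisfies (3) with $\mu=12\,\mathcal H^{n-1}|_\Sigma$, $g=0$ and $z=A^2y+y-\mu\in L^\infty$. Here $w=2$ on $\Lambda=\Sigma$, and $Q_d(\psi)=6\int_\Sigma|\nabla\psi|^2$. So the curvature term does occur.

Next let $y_s=\zeta(-\alpha+\rho^4+4s\rho+3|s|^{4/3})$ for small $|s|$, and $d_s=Ly_s$. Since $y_s\in K$, we have $y(d_s)=y_s$. The path is $C^1$, but at $s=0$ its derivative $\zeta\rho$ has a nonzero gradient on $\Lambda_0=\Sigma$. Thus (5) can fail at a point of differentiability, and Theorem 2.1 needs more than Rademacher's theorem.

**2.2. The optimal state near the contact set.** The $C^{1,1}$ and $H^3$ regularity recovered below is classical for one obstacle ([14], [8]; see [9] for control problems). We give the arguments because we need pointwise and stable versions of it. We omit the index in $Q_d$ and assume $\Lambda\ne\emptyset$, the other case being trivial.

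**Lemma 2.3.** *If $r>n/2$ and $r\geq2$, then $\|\Delta y(d)\|_\infty\le C(1+\|g\|_\infty+\|z\|_{L^r})$.*

**Proof.** Put $F=-\Delta y$ and $P=g-2y+(-\Delta)^{-1}(g+z-2y)$, with Dirichlet conditions. Then $P$ obeys the stated bound. Optimality reads $\int(F-P)(F'-F)\ge0$ for all $F'=-\Delta y'$ with $y'\in K$.

Let $F_M$ be the truncation of $F$ to $[-M,M]$, and let $y'$ solve the inclusion of Theorem 1.1(c) with datum $F_M$. Almost everywhere, $F'=F_M$ on $\{|y'|<\alpha\}$ and $F'=0$ elsewhere. Since $y$ solves the inclusion with datum $F$, we have $\|F_M-F'\|_{L^1}\le\|F_M-F\|_{L^1}$. Hence
$$M\|F-F_M\|_{L^1}\le\tfrac12\int(F^2-F'^2)\le\int P(F-F')\le2\|P\|_\infty\|F-F_M\|_{L^1}.$$
So $F=F_M$ when $M>2\|P\|_\infty$. ∎

For $d\in Z$ it follows that $y\in C^{1,1/2}(\overline\Omega)$. Optimality then gives (3) for smooth $\psi$, with a measure $\mu\ge0$ on $\Lambda$. In $O$,
$$\Delta^2u=\mu+f,\qquad f=2\Delta u+2|y|-\operatorname{sgn}(y)(Ag+z)\in L^p.\tag{6}$$

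Let $\Gamma$ be the radial fundamental solution of $\Delta^2$ and $G=-\Delta\Gamma$. For $n=2$ we take $\Gamma=(8\pi)^{-1}|x|^2\log(|x|/R)$ with $R$ large. For a unit vector $e$ put $\Delta_e=\Delta-\partial_{ee}$. On the bounded sets that we use,
$$|D^2\Gamma|\le CG,\qquad-\Delta_e\Gamma\ge G/3>0.\tag{7}$$
This observation goes back to J. Frehse [14]. For $n\ge3$ it follows from $\nabla\Gamma=-\frac12xG$, which gives $-\Delta_e\Gamma=\frac12G\,(1+(n-2)(x\cdot e)^2/|x|^2)$. For $n=2$ it is a direct computation.

Write $u=\Gamma*\mu+U$, where $U\in W^{4,p}_{\rm loc}(O)\subset C^2(O)$. By Lemma 2.3 and lower semicontinuity, $G*\mu$ is bounded. Hence $\mu\in H^{-1}$, (3) extends to $Y$, and $u\in H^3_{\rm loc}(O)\cap C^{1,1}_{\rm loc}(O)$. The formula $D^2u=D^2\Gamma*\mu+D^2U$ defines $D^2u$ at every point of $O$.

**Lemma 2.4.** *Every $x\in O$ is a Lebesgue point of $D^2u$, and $\nabla u$ is differentiable at $x$. On $\Lambda$ one has $0\le D^2u\le wI$, and $\operatorname{rank}D^2u\le1$ q.e. For $\psi\in Y$,*
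$$D^2u\,\nabla\psi=w\nabla\psi\quad\text{q.e. on }\Lambda\cap\{\psi=0\}.\tag{8}$$

**Proof.** Let $\mu_\delta$ be the restriction of $\mu$ to $B_\delta(x)$. The contribution of $\mu-\mu_\delta$ to $D^2u$ is continuous at $x$. Also $\operatorname{av}_{B_r(x)}G*\mu_\delta\le G*\mu_\delta(x)$, which tends to $0$ with $\delta$. By (7), $x$ is a Lebesgue point. As $\nabla u$ is Lipschitz, it is differentiable at $x$. Points of $\Lambda$ are minima of $u$, so $0\le D^2u\le wI$ there.

Remove from $\Lambda\cap\{\psi=0\}$ an open set given by Theorem 1.1(a). The contingent cone of the remaining set at any of its points $x$ lies in $\ker D^2u(x)\cap\nabla\psi(x)^\perp$. This space has dimension at most $n-2$ if the rank is at least $2$ or if (8) fails. Such points are covered by countably many Lipschitz graphs of dimension $n-2$ ([20], Chapter 15), so they form a polar set. The removed set has arbitrarily small capacity, which proves (8). The choice $\psi=0$ gives the rank statement. ∎

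Let $\xi\in C_c^\infty(O;\mathbf R^n)$. Then $\xi\cdot\nabla u\in X_d$, and its gradient on $\Lambda$ is $D^2u\,\xi$. By (8), if $\psi=0$ $\mu$–a.e. and $Q(\psi)<\infty$,
$$Q(\psi,\xi\cdot\nabla u)=\int\xi\cdot\nabla\psi\,d\mu.\tag{9}$$
Approximating bounded Borel fields by smooth ones, we also get for every $\psi\in Y$
$$Q(\psi)=\sup_\xi\int(2\xi\cdot\nabla\psi-w|\xi|^2)\,d\mu.\tag{10}$$

We write $d_k\rightsquigarrow d$ when $d_k\to d$ in $H\times H$ and $(d_k)$ is bounded in $Z$. Objects attached to $d_k$ carry the index $k$. In this situation $y_k\to y$ in $C^1$, and $\Lambda_k$ eventually lies in any neighborhood of $\Lambda$, so we may keep the same $O$ and $\sigma$. Moreover $\mu_k\to\mu$ weakly as measures, $U_k\to U$ in $C^2_{\rm loc}\cap H^3_{\rm loc}$, and $G*\mu_k$ is uniformly bounded.

**Lemma 2.5.** *Let $d_k\rightsquigarrow d$. If $x_k\to x\in\Lambda$ and $\operatorname{rank}D^2u(x)\le1$, then $D^2u_k(x_k)\to D^2u(x)$. Moreover $\mu_k\to\mu$ in $H^{-1}$, and $u_k\to u$ in $H^3_{\rm loc}(O)$.*

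**Proof.** Choose $e$ with $\Delta_eu(x)=0$. Given $\varepsilon>0$, take a continuous cutoff $\chi$, equal to $1$ near $x$, with $G*(\chi\mu)(x)<\varepsilon$. The functions $R_k=u_k-\Gamma*(\chi\mu_k)$ converge in $C^2$ near $x$. So there is a closed ball $B\subset\{\chi=1\}$ centered at $x$ on which $|D^2R_k-D^2u(x)|\le C\varepsilon$ for large $k$. On $B\cap\Lambda_k$, (7) gives
$$0\le\Delta_eu_k\le C\varepsilon-\tfrac13G*(\chi\mu_k).$$
By Theorem 1.1(d), $G*(1_B\mu_k)\le C\varepsilon$ everywhere. Repeating the decomposition with a cutoff $\chi'\le1_B$ yields $\limsup|D^2u_k(x_k)-D^2u(x)|\le C\varepsilon$.

Taking traces, $G*\mu_k(x_k)\to G*\mu(x)$ whenever $x_k\to x$, for $\mu$–a.e. $x$. With the uniform bound and the weak convergence of $\mu_k$, this gives $\int G*\mu_k\,d\mu_k\to\int G*\mu\,d\mu$. The Green function of $\Omega$ differs from $G$ by a smooth kernel on $O\times O$. Thus $\|\mu_k\|_{H^{-1}}\to\|\mu\|_{H^{-1}}$, and both strong convergences follow. ∎

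**Lemma 2.6.** *Let $Q(\psi)<\infty$. For q.e. $x\in\Lambda_0$ with $\nabla\psi(x)\ne0$,*
$$\sup_{B_r(x)}|D^2u|=O(r^\kappa),\qquad\mu(B_r(x))=o(r^{n-2+\kappa}),$$
*where $\kappa=1$. One can take $\kappa=2$ if $f$ is bounded near $\Lambda$.*

**Proof.** Put $\phi=|\nabla\psi|\in H^1$. The measure $\lambda=\phi^2w^{-1}\mu+|\nabla\phi|^2dx$ is finite. Discarding a polar set, we may assume that $x$ is a Lebesgue point of $\phi$ and that $\int_0^1\lambda(B_r)r^{1-n}dr<\infty$. Here all balls are centered at $x$. Set $M(r)=\sup_{B_r}|D^2u|+r^\kappa$, and note that $r^{2-n/p}\|f\|_{L^p(B_r)}\le Cr^\kappa$.

By (6), in $B_{2r}$ we can write $\mu=-\Delta W$ with $M(2r)\le W\le CM(2r)$. Testing with $\zeta^2/W$ gives $\int\zeta^2d\mu\le CM(2r)\int|\nabla\zeta|^2$ for $\zeta\in H^1_0(B_{2r})$. Apply this to a cutoff of $\phi-\bar\phi$, where $\bar\phi=\operatorname{av}_{B_{2r}}\phi\to\phi(x)>0$. With Poincaré's inequality we get, for small $r$,
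$$\bar\phi^{\,2}\mu(B_r)\le2\int_{B_r}\phi^2d\mu+2\int_{B_r}(\phi-\bar\phi)^2d\mu\le CM(2r)\lambda(B_{2r}).\tag{11}$$
Since $w(x)=u(x)=0$, we have, with $c_n>0$,
$$\operatorname{av}_{\partial B_r}w=c_n\int_0^r\Big(\mu(B_t)+\int_{B_t}f\Big)\frac{dt}{t^{n-1}},\qquad\operatorname{av}_{\partial B_r}u=c_n\int_0^r\int_{B_t}w\,\frac{dt}{t^{n-1}}.\tag{12}$$
Hence $r^{-2}\operatorname{av}_{B_r}u\le o(1)M(2r)+Cr^\kappa$.

On the other hand,
$$M(r)\le Cr^{-2}\operatorname{av}_{B_{4r}}u+Cr^\kappa.\tag{13}$$
To see this, rescale to $r=1$ and put $m=\|u\|_{L^1(B_4)}+\|f\|_{L^p(B_4)}$. Testing (6) gives $\mu(B_3)\le Cm$. So $u-\Gamma*(1_{B_3}\mu)$ is bounded by $Cm$ in $C^2(\overline B_2)$. Since $w\ge0$ on $\Lambda$, we get $G*(1_{\overline B_2}\mu)\le Cm$ on $\Lambda\cap\overline B_2$, hence everywhere. Now (7) gives $|D^2u|\le Cm$ on $B_1$. This proves (13), because $u\ge0$.

Thus $M(r)\le o(1)M(8r)+Cr^\kappa$, and iteration gives $M(r)=O(r^\kappa)$. The bound on $\mu$ follows from (11), since $\lambda(B_r)=o(r^{n-2})$. ∎

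**2.3. A density theorem.** Let $N\subset\Omega$ be a nonpolar Borel set and $\chi\in H^1(\Omega)\cap L^\infty$. Denote by $\theta_N[\chi]$ the minimizer of $\|\nabla\theta\|$ among the $\theta\in H^1(\Omega)$ equal to $\chi$ q.e. on $N$. By Poincaré's inequality, $\theta_N$ is well defined, linear and continuous for the $H^1$ norm. By truncation, $\inf\chi\le\theta_N[\chi]\le\sup\chi$.

**Lemma 2.7.** *Let $\psi\in Y$ vanish q.e. on $N$, and let $\chi=0$ q.e. on $N\cap\{|\nabla\psi|>k\}$. Put $\theta=\theta_N[\chi]$. Then $\theta\psi\in Y$, $\nabla(\theta\psi)=\chi\nabla\psi$ q.e. on $N$, and*
$$\|\theta\psi\|_Y\le C_\Omega\big(k\|\nabla\chi\|+\|\theta D^2\psi\|\big).$$

**Proof.** We have $\int\nabla\theta\cdot\nabla\zeta=0$ for every $\zeta\in H^1(\Omega)$ that vanishes q.e. on $N$. Take $\zeta=\theta b^2$ with $b=\min((|\nabla\psi|-k)^+,j)$. This gives $\|b\nabla\theta\|\le2\|\theta D^2\psi\|$. Letting $j\to\infty$,
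$$\big\||\nabla\psi|\,|\nabla\theta|\big\|\le k\|\nabla\chi\|+2\|\theta D^2\psi\|.$$
Next take $\zeta=\psi\zeta_0$, with $\zeta_0\in C^\infty(\overline\Omega)$ vanishing on $\partial\Omega$. We find that $\theta\psi\in W^{1,1}_0$ solves $\Delta(\theta\psi)=\theta\Delta\psi+2\nabla\theta\cdot\nabla\psi$ against such test functions. The right side is in $H$, so elliptic regularity gives the estimate. The formula for the gradient follows from (2) at Lebesgue points of the bounded function $\theta$. ∎

**Lemma 2.8.** *Let $\psi\in Y$ and $\beta\in H^1(\Omega)$ with $\beta\ge\operatorname{dist}(\cdot,\Lambda)$. Assume that $\nabla\psi=0$ q.e. on $\{\psi=0\}\cap\{\beta=0\}$. Then $\psi$ is a limit in $Y$ of functions $\psi'$ such that*

(i) *$\psi'$ lies between $0$ and $2\psi$, and $|\nabla\psi'|\le2|\nabla\psi|$ q.e. on $\{\psi=0\}$;*

(ii) *$\nabla\psi'$ is bounded q.e. on $\{\psi'=0\}$ and vanishes q.e. on $\{\psi'=0\}\cap\{\beta<\delta\}$, for some $\delta>0$ depending on $\psi'$.*

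**Proof.** Let $N=\{\psi=0\}$, which we may assume to be nonpolar. Suppose that $\psi'\in Y$ lies between $0$ and $2\psi$. By (2), the gradient bound in (i) holds, and $\nabla\psi'=0$ q.e. on $\{\psi'=0\}\setminus N$. So it suffices to obtain (ii) with $N$ in place of $\{\psi'=0\}$. The requirements then define a convex set, and weak approximation is enough.

For $k>0$ put $\chi_k=\min(1,(2-|\nabla\psi|/k)^+)$, so that $k\|\nabla\chi_k\|\le\|D^2\psi\|$. Fix an integer $j$. The sets
$$S_\delta=N\cap\{|\nabla\psi|\ge1/j\}\cap\{\beta\le\delta\}$$
decrease to a polar set as $\delta\downarrow0$. By quasicontinuity and compactness their capacity tends to $0$. So we can choose $\delta_j>0$ and $0\le\pi_j\le1$, with $\pi_j=1$ q.e. on $S_{\delta_j}$, such that
$$\|\pi_j\|_{H^1}\le2^{-j},\qquad\big\|\nabla\big((\chi_j-\chi_{1/j})\pi_j\big)\big\|\le1/j.$$
Set $\psi_j=\theta_N[(\chi_j-\chi_{1/j})(1-\pi_j)]\,\psi$. This function lies between $0$ and $\psi$ and satisfies (ii) on $N$. Lemma 2.7, applied separately to $\chi_j$, $\chi_{1/j}$ and $(\chi_j-\chi_{1/j})\pi_j$, shows that $(\psi_j)$ is bounded in $Y$. Moreover $\nabla\psi_j\to\nabla\psi$ q.e. on $N$.

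Let $\psi_\infty$ be a weak limit of a subsequence. By Mazur's lemma, $\nabla\psi_\infty=\nabla\psi$ q.e. on $N$. The functions $\psi_j+(\psi-\psi_\infty)$ therefore meet all the requirements, and they converge weakly to $\psi$. ∎

**Theorem 2.9.** *Every admissible $\psi$ is a limit, for the norm $a_d^{1/2}$, of functions*
$$\xi\cdot\nabla u+b_1-b_2+r,$$
*where $\xi\in C_c^\infty(O;\mathbf R^n)$, $r\in Y$ vanishes near $\Lambda$, and $b_1,b_2\in Y$ are nonnegative with compact support in $O$ and satisfy*
$$b_1\le4\psi^+,\qquad b_2\le4\psi^-\qquad\text{2–q.e. on }\Lambda.$$
*In particular $b_i=0$ and $\nabla b_i=0$ $\mu$–a.e.*

**Proof.** Let $\zeta\in C_c^\infty(O)$ be a cutoff equal to $1$ near $\Lambda$. Lemma 2.8 with $\beta=\zeta|w|+\operatorname{dist}(\cdot,\Lambda)$ gives $\psi'$ close to $\psi$ in $Y$. By (i) and dominated convergence along a subsequence, we can also make $Q(\psi-\psi')$ small.

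Let $T$ be the projection onto a large ball of $\mathbf R^n$, and put
$$\xi_0=\zeta\,T(\nabla\psi')/\max(w,\delta)\in H^1\cap L^\infty.$$
By (ii) and (8), $\nabla\psi'=D^2u\,\xi_0$ q.e. on $\Lambda\cap\{\psi'=0\}$. Let $\xi$ be a mollification of $\xi_0$ and
$$e=\sum_i\theta_\Lambda[\xi_{0,i}-\xi_i]\;\zeta\partial_iu,$$
with $e=0$ if $\Lambda$ is polar. The functions $\zeta\partial_iu\in Y$ are Lipschitz and vanish on $\Lambda$, so Lemma 2.7 applies. As the mollification is refined, $e\to0$ in $Y$ and $Q(e)\le\int w|\xi_0-\xi|^2d\mu\to0$.

The function $\psi''=\psi'-\xi\cdot\nabla u-e$ equals $\psi'$ 2–q.e. on $\Lambda$. Its gradient vanishes q.e. on $\Lambda\cap\{\psi''=0\}$. Lemma 2.8 with $\beta=\operatorname{dist}(\cdot,\Lambda)$ now gives $\psi'''$ close to $\psi''$ in $Y$, and $Q(\psi''-\psi''')=0$.

Multiply $\psi'''$ by a cutoff equal to $1$ near $\Lambda$ and supported close enough to it. The product $b$ satisfies $\nabla b=0$ q.e. on $\{b=0\}$. On almost every line parallel to an axis, $b$ and $\nabla b$ are absolutely continuous and $\nabla b$ vanishes at the zeros of $b$. Hence $1_{\{b>0\}}\nabla b\in H^1$, so that $b^\pm\in Y$.

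Take $b_1=b^+$, $b_2=b^-$ and $r=\psi'''-b$. By (2), the gradient of a nonnegative function of $Y$ vanishes q.e. on its zero set. This gives the last assertion. ∎

The next lemma disposes of the nonnegative pieces.

**Lemma 2.10.** *Let $d_k\rightsquigarrow d$. Let $\psi_k\to\psi$ in $Y$ and $\eta_k\to\eta$ in $Y^*$, one convergence being strong and the other weak. Assume that $\psi_k\le0$ 2–q.e. on $\Lambda_k$. Let $0\le b\in Y$ have compact support and vanish 2–q.e. on $\Lambda\cap\{\psi\le0\}$. Assume that $\eta_k(b')=0$ for every $b'\in Y$ with $0\le b'\le b$ and $b'=0$ 2–q.e. on $\Lambda_k$. Then $\eta(b)=0$.*

**Proof.** Fix a smooth $\tau:[0,\infty)\to[0,1]$ equal to $1$ near $0$ and to $0$ on $[1,\infty)$. Suppose that $b$ is bounded and that $0\le P_k\to0$ weakly, respectively strongly, in $H^2(\mathbf R^n)$. Then $b\,\tau(P_k)\to b$ in the same sense. This follows from Theorem 1.1(b) and the inequality $\|\nabla\phi\|_{L^4}^2\le C\|\phi\|_\infty\|D^2\phi\|$.

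We first simplify $b$. Choose smooth bounded functions $0\le T_j(t)\le t$ that vanish on $[0,1/j]$, equal $t$ on $[2/j,j]$, and satisfy $|T_j'|+t|T_j''|\le C$. Theorem 1.1(b) gives $T_j(b)\to b$ in $Y$. Next take an open set $V$ of small $H^2$ capacity, containing the exceptional points, outside which $b$ and $\psi$ are continuous. Multiply $T_j(b)$ by $\tau(P)$, where $P\ge0$ is small in $H^2$ and $P\ge1$ on $V$. In this way we may assume that $b$ is bounded and vanishes 2–q.e. outside a compact set $S$, that $\psi|_S$ is continuous, and that $\psi>0$ on $S\cap\Lambda$. Then $\psi\ge\varepsilon>0$ on $S\cap\Lambda_k$ for large $k$.

Extend $e_k=\psi-\psi_k$ to $\mathbf R^n$ by a bounded extension operator, with supports in a fixed compact set. Choose $\lambda_k\to\infty$ with $\lambda_k\|e_k\|\to0$, and put
$$P_k=(\lambda_k-\Delta)^{-1}\big|(\lambda_k-\Delta)e_k\big|\ge|e_k|.$$
Then $P_k\to0$ weakly in $H^2$, and strongly if $e_k$ does. The function $b_k=b\,\tau(P_k/\varepsilon)$ vanishes 2–q.e. on $\Lambda_k$. Hence $\eta(b)=\lim\eta_k(b_k)=0$. ∎

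**2.4. Proof of the main results.** We first identify the limits of difference quotients, and then those of solutions of (4). Below, $\ell_k$ stands for $\ell_{h_k}$.

**Lemma 2.11.** *Let $d_k=d+t_kh_k\rightsquigarrow d$, with $0\ne t_k\to0$ and $\ell_k\to\ell$ in $Y^*$. Assume that $\phi_k=(y_k-y)/t_k\rightharpoonup\phi$ in $Y$. Then $\eta_k=(\mu_k-\mu)/t_k$ converges weakly in $Y^*$ to some $\eta$, and strongly if $\phi_k$ does. For all $\psi\in Y$,*
$$\eta(\hat\psi)=a(\phi,\psi)-\ell(\psi).\tag{14}$$
*Moreover $\phi=0$ $\mu$–a.e.,*
$$Q(\phi)\le\liminf\big(-\eta_k(\hat\phi_k)\big)<\infty,\qquad\eta(\xi\cdot\nabla u)=-Q(\hat\phi,\xi\cdot\nabla u)\tag{15}$$
*for all $\xi\in C_c^\infty(O;\mathbf R^n)$, and $\eta(r)=0$ if $r$ vanishes near $\Lambda$.*

**Proof.** The convergence and (14) follow from (3), since $\sigma^2=1$ on $O$. The last assertion is clear. Write $t=t_k$. The quantity
$$-\eta_k(\hat\phi_k)=t^{-2}\int u_k\,d\mu+t^{-2}\int u\,d\mu_k$$
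is bounded, and both terms are nonnegative. As $u_k=t\hat\phi_k$ on $\Lambda$, we get $\int|\phi_k|\,d\mu=O(|t|)$. So $\phi=0$ $\mu$–a.e.

The inequalities $u_k(x-t\xi(x))\ge0$ and $u(x+t\xi(x))\ge0$ give
$$\frac{u_k(x)}{t^2}\ge\frac{\hat\phi_k(x)-\hat\phi_k(x-t\xi)}{t}-\frac{u(x-t\xi)}{t^2}\quad\text{on }\Lambda,$$
$$\frac{u(x)}{t^2}\ge\frac{\hat\phi_k(x+t\xi)-\hat\phi_k(x)}{t}-\frac{u_k(x+t\xi)}{t^2}\quad\text{on }\Lambda_k.$$
Integrate these against $\mu$ and $\mu_k$ respectively. Both quotients of $\hat\phi_k$ converge weakly in $H^1_0$ to $\xi\cdot\nabla\hat\phi$, while $\mu_k\to\mu$ in $H^{-1}$. By Taylor's formula and Lemmas 2.4 and 2.5, the integrals of the two subtracted terms both tend to $\frac12\int D^2u\,\xi\cdot\xi\,d\mu\le\frac12\int w|\xi|^2d\mu$. Adding and using (10), we get the inequality in (15).

Finally, $\nabla u=0$ on $\Lambda$ and $\nabla u=-t\nabla\hat\phi_k$ on $\Lambda_k$. Hence
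$$\eta_k(\xi\cdot\nabla u)=-\int\xi\cdot\nabla\hat\phi_k\,d\mu_k\longrightarrow-\int\xi\cdot\nabla\hat\phi\,d\mu,$$
and we conclude by (9). ∎

**Lemma 2.12.** *Let $d_k\rightsquigarrow d$, $\ell_k\to\ell$ in $Y^*$ and $\omega_k=J(d_k)h_k\rightharpoonup\omega$ in $Y$. Then $\omega=0$ $\mu$–a.e. and*
$$\limsup\|\omega_k\|_Y^2+Q(\omega)\le\ell(\omega).\tag{16}$$
*One has $a_d(\omega,\psi)=\ell(\psi)$ for all $\psi\in X_d$. The same holds if $\psi$ is admissible, $\hat\psi\ge0$ 2–q.e. on $\Lambda$, and $\psi$ is a strong limit of functions $\psi_k$ with $\hat\psi_k\le0$ 2–q.e. on $\Lambda_k$.*

**Proof.** By Lemma 2.5, $\int|\omega|\,d\mu=\lim\int|\omega_k|\,d\mu_k=0$. The same lemma and (10) give $Q(\omega)\le\liminf Q_k(\omega_k)$. Testing (4) with $\omega_k$ proves (16).

Set $\eta_k'(\psi)=a(\omega_k,\hat\psi)-\ell_k(\hat\psi)$, and let $\eta'$ be the weak limit. On $X_{d_k}$ we have $\eta_k'=-Q_k(\hat\omega_k,\cdot)$. By (9),
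$$\eta_k'(\xi\cdot\nabla u_k)=-\int\xi\cdot\nabla\hat\omega_k\,d\mu_k.$$
Since $\xi\cdot\nabla u_k\to\xi\cdot\nabla u$ in $Y$, it follows that $\eta'(\xi\cdot\nabla u)=-Q(\hat\omega,\xi\cdot\nabla u)$. Also $\eta'(r)=0$ if $r$ vanishes near $\Lambda$.

Apply Theorem 2.9 to $\hat\psi$. A nonnegative $b'\in Y$ that vanishes 2–q.e. on $\Lambda_k$ has zero gradient q.e. there, so $\eta_k'(b')=0$. Lemma 2.10 then gives $\eta'(b_1)=\eta'(b_2)=0$. We use it with the zero sequence when $\psi\in X_d$, and with $(\hat\psi_k)$ in the other case. Thus $\eta'(\hat\psi)=-Q(\omega,\psi)$.

It remains to add the identity $a(\omega,r)=\ell(r)$ for $r=(1-\sigma^2)\psi$. It follows from (4), because $r$ vanishes on $O$. ∎

The last ingredient is a lemma of Sard type.

**Lemma 2.13.** *Let $F_s(x)$ be continuous on $[0,1]\times\Omega$, and let $s\mapsto F_s$ be Lipschitz with values in $H^1(\Omega;\mathbf R^n)$. Then, for a.e. $s$, $\dot F_s=0$ q.e. on*
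$$E_s=\{x:\ |F_s(x')|=O(|x'-x|^2)\ \text{as }x'\to x\}.$$

**Proof.** We first show that, for a.e. $s$ and q.e. $x$, the function $t\mapsto F_t(x)$ has derivative $\dot F_s(x)$ at $s$. For $P\in L^2(\mathbf R;H^1)$ put
$$P^*_s=\sup_{t\in\mathbf Q\setminus\{0\}}\Big|\frac1t\int_s^{s+t}P\Big|.$$
The functions $P^*$ and $|\nabla_xP^*|$ are bounded by the maximal functions, in the variable $s$, of $|P|$ and $|\nabla_xP|$. Hence $\|P^*\|_{L^2(H^1)}\le C\|P\|_{L^2(H^1)}$.

Extend $\dot F$ by zero, and choose smooth $P^j$ with $\|\dot F-P^j\|_{L^2(H^1)}\le2^{-j}$. For a.e. $s$, the $H^1$ norms of $(\dot F-P^j)^*_s$ and of $\dot F_s-P^j_s$ are summable in $j$. So both sequences tend to $0$ q.e. By the continuity of $F$, for q.e. $x$ and all $j$,
$$\limsup_{t\to0}\Big|\frac{F_{s+t}(x)-F_s(x)}t-\dot F_s(x)\Big|\le(\dot F-P^j)^*_s(x)+|P^j_s(x)-\dot F_s(x)|.$$
This proves the claim.

Now let $\mathcal E_j$ be the compact set of pairs $(s,x)$ with $\operatorname{dist}(x,\partial\Omega)\ge1/j$ and
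$$|F_s(x')|\le j|x'-x|^2\ \text{ if }|x'-x|<1/j,\qquad|F_t(x)|\ge|t-s|/j\ \text{ if }|t-s|<1/j.$$
For a.e. $s$, the sections of the sets $\mathcal E_j$ at $s$ cover $E_s\cap\{\dot F_s\ne0\}$ up to a polar set. If $(s,x),(s',x')\in\mathcal E_j$ are at distance less than $1/j$, then
$$|s-s'|\le j|F_s(x')|\le j^2|x-x'|^2.$$
Cover $\Omega$ by $O(r^{-n})$ cubes of side $r$. Each cube meets the section of $\mathcal E_j$ only for a set of times of measure $O(r^2)$. If $N_r(s)$ cubes meet the section at $s$, we get $\int_0^1r^{n-2}N_r(s)\,ds\le C_j$. By Fatou's lemma, almost every section has finite $\mathcal H^{n-2}$ measure and is therefore polar. ∎

**Proof of Theorem 2.1.** (i) The path $y_s=y(d_s)$ is Lipschitz in $Y$, and Lemma 2.3 shows that $F_s=\nabla y_s$ satisfies the assumptions of Lemma 2.13. Fix $s\in(0,1)$ at which the conclusion of that lemma holds and at which $\dot d_s$ and $\phi=\dot y_s$ exist. We take $d=d_s$ as the reference datum.

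On $\Lambda$ the quotient $(u_{s+t}-u_s)/t$ has the sign of $t$. Hence $\phi=0$ 2–q.e. on $\Lambda$. Lemma 2.11 gives $Q(\phi)<\infty$. By Lemma 2.6, quasi every point of $\Lambda_0\cap\{\nabla\phi\ne0\}$ belongs to $E_s$. By Lemma 2.13 this set is polar. So $\phi\in X_d$.

Let $\psi\in X_d$ and apply Theorem 2.9 to $\hat\psi$. The functions $b_i$ vanish 2–q.e. on $\Lambda$, so
$$\eta(b_i)=\lim_{t\to0}\frac1t\int b_i\,d\mu_{s+t}.$$
This limit is two–sided and $b_i\ge0$, so it is zero. With (15) we obtain $\eta(\hat\psi)=-Q(\phi,\psi)$. By (14), $\phi$ solves (4) with $h=\dot d_s$.

(ii) By (i), the Lipschitz function $s\mapsto\langle\nabla\varphi(d+sh),h\rangle$ has derivative $\|h\|^2-\ell_h(J(d+sh)h)$ for a.e. $s$. By (4), this is the minimum in the statement.

(iii) Fix $h\in Z$ and let $d_k\to d$ in $Z$. Put $\phi=J(d)h$, and let $\omega$ be a weak limit of a subsequence of $J(d_k)h$. Lemma 2.12 gives
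$$a_d(\omega-\phi,\omega-\phi)=a_d(\omega,\omega)-\ell_h(\phi)\le\ell_h(\omega)-\ell_h(\phi).$$
So $d\mapsto\ell_h(J(d)h)$ is lower semicontinuous. At its points of continuity we get $\omega=\phi$, and (16) shows that the convergence is strong.

By Baire's theorem there is a dense $G_\delta$ set of common continuity points for all $h$ in a countable dense subset of $Z$. The map $h\mapsto\ell_h$ is compact from $Z$ to $Y^*$, and $\|J(d)h\|_Y\le\|\ell_h\|_{Y^*}$. Hence $J$ is norm continuous at these points. Strict differentiability follows from
$$y(d'+h)-y(d')=\int_0^1J(d'+sh)h\,ds,$$
which holds for all $d',h\in Z$ by (i). ∎

**Proof of Theorem 2.2.** Lemma 2.6 gives (N) in case (b). In case (a) it applies with $\kappa=2$. At a point $x$ satisfying its conclusion, (6) gives $f\le-c/2$ near $x$, while $\mu(B_r(x))=o(r^n)$. By (12), the means of $u$ on small spheres around $x$ are negative, which is impossible. So (N) holds in this case too.

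Assume (N), and let $d_k=d+t_kh_k$ with $\|h_k\|_Z=1$ and $t_k\downarrow0$. Along a subsequence, $\ell_k\to\ell$ in $Y^*$, $\phi_k=(y_k-y)/t_k\rightharpoonup\phi$ and $\omega_k=J(d_k)h_k\rightharpoonup\omega$. It suffices to prove that $\phi_k-\omega_k\to0$ in $Y$. By Lemmas 2.11 and 2.12 and by (N), both $\phi$ and $\omega$ are admissible. Moreover $\hat\phi_k\ge0$ on $\Lambda$ and $\hat\phi_k\le0$ on $\Lambda_k$. By Mazur's lemma, $\hat\phi\ge0$ 2–q.e. on $\Lambda$.

Apply Theorem 2.9 to $\hat\phi$. Since $b_1=0$ $\mu$–a.e., we have $\eta(b_1)=\lim t_k^{-1}\int b_1\,d\mu_k\ge0$. Since $b_2=0$ 2–q.e. on $\Lambda$, Lemma 2.10 with $\psi_k=0$ gives $\eta(b_2)=0$. Hence $\eta(\hat\phi)\ge-Q(\phi)$. Using $\|\phi_k\|_Y^2=\ell_k(\phi_k)+\eta_k(\hat\phi_k)$, (15) and (14), we obtain
$$\limsup\|\phi_k\|_Y^2\le\ell(\phi)-Q(\phi)\le\ell(\phi)+\eta(\hat\phi)=\|\phi\|_Y^2.$$
So $\phi_k\to\phi$ and $\eta_k\to\eta$ strongly, and
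$$a_d(\phi,\phi)=\ell(\phi).\tag{17}$$
The last part of Lemma 2.12 now applies with $\psi_k=\phi_k$ and gives
$$a_d(\omega,\phi)=\ell(\phi).\tag{18}$$

Next apply Theorem 2.9 to $\hat\omega$. Since $\eta_k$ converges strongly, Lemma 2.10 applies with $\psi_k=\hat\omega_k$ for $b_1$ and with $\psi_k=-\hat\omega_k$ for $b_2$. It gives $\eta(b_1)=\eta(b_2)=0$. So $\eta(\hat\omega)=-Q(\phi,\omega)$, that is,
$$a_d(\phi,\omega)=\ell(\omega).\tag{19}$$
From (16)–(19) we get $a_d(\omega-\phi,\omega-\phi)\le0$, so $\omega=\phi$. Finally, (16) and (17) give $\limsup\|\omega_k\|_Y\le\|\phi\|_Y$. Hence $\omega_k\to\phi$ strongly. ∎

**3. Application to a semilinear state equation.** Let $n\le3$ and $\gamma\in C^2(\mathbf R)$. Replace the state equation in (1) by $Ay+\gamma(y)=v+g$. The problem is no longer convex. We call $y\in K$ *stationary* for $d=(g,z)$ if, with $v=Ay+\gamma(y)-g$,
$$\int_\Omega v\,(A+\gamma'(y))(y'-y)+(y-z)(y'-y)\ge0\quad\text{for all }y'\in K.$$
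Local minimizers are stationary. Stationarity means exactly that $y=y(\tilde d)$, where
$$\tilde d=(g-\gamma(y),\ z-\gamma'(y)v).$$

**Theorem 3.1.** *Let $(d_s)$ be as in Theorem 2.1(i), and let $y_s$ be stationary for $d_s$. Assume that $s\mapsto y_s$ is Lipschitz in $Y$. Then $\tilde d_s\in Z$, and for a.e. $s$ one has $\dot y_s\in X_{\tilde d_s}$ and*
$$\int_\Omega\dot v_s\,(A+\gamma'(y_s))\psi+\int_\Omega(1+\gamma''(y_s)v_s)\,\dot y_s\psi+Q_{\tilde d_s}(\dot y_s,\psi)=\int_\Omega\dot z_s\psi$$
*for all $\psi\in X_{\tilde d_s}$, where $\dot v_s=(A+\gamma'(y_s))\dot y_s-\dot g_s$.*

**Proof.** Since $Y\subset L^\infty$, the path $\tilde d_s$ is Lipschitz in $H\times H$. It is also bounded in $L^\infty\times H$, so Lemma 2.3 with $r=2$ bounds $\Delta y_s$ in $L^\infty$. Therefore $\gamma(y_s)$ is bounded in $W^{2,p}$ and $v_s$ in $L^\infty$. Thus $\tilde d_s$ is bounded in $Z$, and Theorem 2.1(i) applies to it. Substituting the derivative of $\tilde d_s$ in (4) gives the stated identity. ∎

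**REFERENCES**

1. Abergel, F. and Temam, R. – *Optimality conditions for some nonqualified problems of distributed control*, SIAM J. Control Optim., 27 (1989), 1–12.
2. Adams, D. R. and Hedberg, L. I. – *Function spaces and potential theory*, Springer, Berlin, 1996.
3. Azé, D. – *Duality for state–constrained optimal control problems governed by partial differential equations*, An. Ştiinţ. Univ. Al. I. Cuza Iaşi, Mat., 44 (1998), f. 1.
4. Bojarski, B., Hajłasz, P. and Strzelecki, P. – *Improved $C^{k,\lambda}$ approximation of higher order Sobolev functions in norm and capacity*, Indiana Univ. Math. J., 51 (2002), 507–540.
5. Bolte, J. and Pauwels, E. – *Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning*, Math. Program., 188 (2021), 19–51.
6. Bonnans, J. F. and Shapiro, A. – *Perturbation analysis of optimization problems*, Springer, New York, 2000.
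7. Brezis, H. and Strauss, W. A. – *Semi–linear second–order elliptic equations in $L^1$*, J. Math. Soc. Japan, 25 (1973), 565–590.
8. Caffarelli, L. A. and Friedman, A. – *The obstacle problem for the biharmonic operator*, Ann. Scuola Norm. Sup. Pisa, 6 (1979), 151–184.
9. Casas, E., Mateos, M. and Vexler, B. – *New regularity results and improved error estimates for optimal control problems with state constraints*, ESAIM Control Optim. Calc. Var., 20 (2014), 803–822.
10. Christof, C. and Wachsmuth, G. – *No–gap second–order conditions via a directional curvature functional*, SIAM J. Optim., 28 (2018), 2097–2130.
11. Christof, C. and Wachsmuth, G. – *Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators*, Appl. Math. Optim., 81 (2020), 23–62.
12. Christof, C. and Wachsmuth, G. – *Semismoothness for solution operators of obstacle–type variational inequalities with applications in optimal control*, SIAM J. Control Optim., 61 (2023), 1162–1186.
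13. Figalli, A., Ros-Oton, X. and Serra, J. – *Generic regularity of free boundaries for the obstacle problem*, Publ. Math. IHÉS, 132 (2020), 181–292.
14. Frehse, J. – *On the regularity of the solution of the biharmonic variational inequality*, Manuscripta Math., 9 (1973), 91–103.
15. Haraux, A. – *How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities*, J. Math. Soc. Japan, 29 (1977), 615–631.
16. Hedberg, L. I. – *Spectral synthesis in Sobolev spaces, and uniqueness of solutions of the Dirichlet problem*, Acta Math., 147 (1981), 237–264.
17. Hintermüller, M., Ito, K. and Kunisch, K. – *The primal–dual active set strategy as a semismooth Newton method*, SIAM J. Optim., 13 (2002), 865–888.
18. Kawasaki, H. – *An envelope–like effect of infinitely many inequality constraints on second–order necessary conditions for minimization problems*, Math. Program., 41 (1988), 73–96.
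19. Landkof, N. S. – *Foundations of modern potential theory*, Springer, Berlin, 1972.
20. Mattila, P. – *Geometry of sets and measures in Euclidean spaces*, Cambridge University Press, 1995.
21. Maz'ya, V. – *Sobolev spaces with applications to elliptic partial differential equations*, Springer, Heidelberg, 2011.
22. Michael, J. H. and Ziemer, W. P. – *A Lusin type approximation of Sobolev functions by smooth functions*, Contemp. Math., 42 (1985), 135–167.
23. Mignot, F. – *Contrôle dans les inéquations variationnelles elliptiques*, J. Funct. Anal., 22 (1976), 130–185.
24. Rao, M. and Sokołowski, J. – *Sensitivity analysis of unilateral problems in $H^2_0(\Omega)$ and applications*, Numer. Funct. Anal. Optim., 14 (1993), 125–143.
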